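# Optimal evaluation complexity of Goldstein line searches

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many function values are needed to find a step size satisfying the Goldstein conditions, or the sufficient descent condition of Neumaier and Kimiaei, along a straight or curved path with a given maximal step size. If the normalized objective along the path has Hölder smoothness $s>1$ with constant $K$, the optimal worst-case number is $s^{-1}\log_2K+O(1)$. Neither randomization nor derivatives reduce it. For Lipschitz continuous gradients ($s=2$), this halves the leading term that their line search `CLS` can need. If the normalized objective is holomorphic and bounded by $K$ on a disk whose radius is twice the maximal step size, the optimal number for deterministic searches is $\sqrt{2\log_2K}+O(1)$. A single line search, started at the maximal step size and knowing neither $s$ nor $K$, attains all these bounds up to $O(\log\log K)$. For descent methods with Lipschitz continuous gradients and the bounded angle condition, it also removes the logarithmic factors from the total evaluation bounds known for `CLS`. All results assume exact arithmetic.

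**Keywords** Unconstrained optimization · Goldstein conditions · evaluation complexity · lower bounds

**AMS Subject Classification:** 90C56, 90C60, 65K05.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
where $f$ is continuously differentiable with gradient $g$. A descent method leaves the current point $x$ along a continuous path $x(\alpha)$ with $x(0)=x$, tangent $p=x'(0)$, and $\nu:=-g(x)^Tp>0$. In terms of the **Goldstein quotient**
$$\mu(\alpha):=\frac{f(x)-f(x(\alpha))}{\alpha\nu},$$
the **Goldstein conditions** [7] read
$$\mu'\le\mu(\alpha)\le\mu'' \tag{2}$$
for fixed $0<\mu'<\mu''<1$. They exclude both long and short steps and, unlike the Wolfe conditions [19], can be tested without further gradients. Cartis et al. [5] analyzed descent methods that enforce them by extrapolation, backtracking and bisection.

Neumaier & Kimiaei [12] introduced the weaker **sufficient descent condition** (**SDC**)
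$$\mu(\alpha)|\mu(\alpha)-1|\ge\beta,\qquad 0<\beta<1/4, \tag{3}$$
which follows from (2) when $\mu',\mu''=(1\mp\sqrt{1-4\beta})/2$. They enforce it with a line search called `CLS`. Their main estimate [12, Theorem 3] assumes a straight path, a gradient with Lipschitz constant $\gamma$, and
$$\kappa\nu/\|p\|^2\le\alpha_{\rm init}\le\alpha_{\max}\le\lambda\nu/\|p\|^2. \tag{4}$$
Up to lower order terms, it bounds the number of function values by
$$\log_Q\frac\lambda\kappa+\log_2(\gamma\lambda)\qquad\text{or}\qquad \frac{\log(\gamma\lambda)}{\log(2-2\mu')}+\log_2(\gamma\lambda), \tag{5}$$
according to whether the first trial is too short or too long. Here $Q>1$ is an extrapolation factor. In [12, Theorem 4], this bound multiplies the number of iterations of a descent method.

For the one-sided Armijo condition [1], Oliveira & Takahashi [15] obtained a doubly logarithmic bound by geometric bisection. Our lower bounds show that no such bound exists for (2) or (3). Line searches that exploit convexity were studied in [6,16].

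The problem is also related to zero finding. Bisection is optimal for locating a zero of a smooth function [17]. Here only a small residual is required; see [13] for complexity results under different error criteria. The ITP method [14] uses interpolation while keeping the worst case of bisection. Our aim is to use interpolation to improve that worst case.

**What is new.** We introduce the halving line search `HLS` and prove the following.

- Under the assumptions of [12, Theorem 3], `HLS` replaces (5) by $\frac12\log_2(\gamma\lambda)$ plus doubly logarithmic terms. It enforces the stronger condition (2), unless the maximal step size is still too short.
- The same algorithm adapts to unknown smoothness along any path. The leading term is $s^{-1}\log_2K$ for Hölder smoothness $s$ and $\sqrt{2\log_2K}$ for the analytic class defined below (Theorems 1 and 2). By contrast, `CLS` can need $\log_2K-O(1)$ values even for a cubic polynomial (Section 4).
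- These leading terms give the optimal complexities up to an additive constant, for both (2) and (3) (Theorem 3). The Hölder lower bound covers randomized searches with derivatives. The analytic one covers deterministic searches using function values.
- For descent methods with Lipschitz continuous gradients and the bounded angle condition, the factor (5) is replaced by a constant plus one additive, doubly logarithmic term (Theorem 4). The order in the accuracy $\varepsilon$ is unchanged.

Several ingredients are borrowed. The first phase of `HLS` is unbounded search [2] applied to geometric bisection [15]. The second phase combines the median rule of Horstein [8] with weighted elimination of predictors, as in [10]. We claim no priority for the elementary observation that bisection followed by one interpolation works when $s$ and $K$ are known.

## 2 A halving line search

From now on, $\log=\log_2$. Put
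$$\psi(\alpha):=\frac{f(x)-f(x(\alpha))}{\nu}=\alpha\mu(\alpha),\qquad \mu_0:=\frac{\mu'+\mu''}2,\qquad \eta:=\frac{\mu''-\mu'}2 .$$
Then $\psi$ is continuous, $\psi(0)=0$ and $\psi'(0)=1$. For $s=m+\theta>1$, with integer $m$ and $0<\theta\le1$, define
$$[\psi]_s:=\frac1{m!}\sup_{\alpha\ne\alpha'}\frac{|\psi^{(m)}(\alpha)-\psi^{(m)}(\alpha')|}{|\alpha-\alpha'|^{\theta}} .$$
The supremum is over the search interval unless stated otherwise, and $[\psi]_s=\infty$ if $\psi\notin C^m$. Integrating $\psi'-1$ gives
$$|\mu(\alpha)-1|\le[\psi]_\sigma\,\alpha^{\sigma-1}/\sigma\qquad(1<\sigma\le2). \tag{6}$$

The assumption used in [12] is:

**(L)** $\|g(x)-g(x')\|_*\le\gamma\|x-x'\|$ for all $x,x'$, where $\|\cdot\|$ is any norm and $\|\cdot\|_*$ is its dual.

On a straight path, (L) implies $[\psi]_2\le\gamma\|p\|^2/\nu$.

A step size $\alpha\in(0,\alpha_{\max}]$ is **acceptable** if it satisfies (2), or if $\alpha=\alpha_{\max}$ and $\mu(\alpha)>\mu''$. The second possibility is unavoidable, since $\psi$ may be linear on the whole interval. Any other step size is **short** if $\mu(\alpha)>\mu''$ and **long** if $\mu(\alpha)<\mu'$. A **trial** is one evaluation of $\psi$.

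### 2.1 The `HLS` algorithm

The first phase finds a short step $a$ and a long step $b$ with $a<b\le2a$. The second phase works with
$$F(u):=\frac{\psi(\alpha)-\mu_0\alpha}{\eta a},\qquad \alpha=a+u(b-a),\quad 0\le u\le1. \tag{7}$$
Since $\alpha\ge a$, we have $F>1$ at short steps and $F<-1$ at long steps. In particular, $|F(u)|\le1$ makes the corresponding step acceptable. Moreover, $b-a\le a$ gives
$$[F]_s\le a^{s-1}[\psi]_s/\eta, \tag{8}$$
where $[\psi]_s$ may be taken over $[a,b]$.

The second phase keeps a bracket and a list of weighted interpolation polynomials, each of which predicts the sign of $F$. It chooses the next trial so that either outcome removes at least half of the sum of the bracket length and the weights.

---

**Algorithm 1** `HLS`, halving line search

**Input:** $\psi$, $\mu'$, $\mu''$, a finite $\alpha_{\rm init}>0$, and $\alpha_{\max}\in[\alpha_{\rm init},\infty]$.

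**Stopping rule:** In both phases, return the first acceptable trial step.

**Phase 1.** Put $\alpha_i:=\min(2^i\alpha_{\rm init},\alpha_{\max})$ for integers $i$. Any index beyond the first one with $\alpha_i=\alpha_{\max}$ is replaced by that first index.

1. Try $\alpha_0$.
2. If it is short, try $i=1,2,4,\dots$ until a long step occurs. If it is long, try $i=-1,-2,-4,\dots$ until a short step occurs.
3. Bisect the integer interval between the last two indices, keeping a short lower end and a long upper end. Stop when the indices are adjacent, and call the two steps $a<b$.

**Phase 2.** Start with $[u_-,u_+]=[0,1]$ and an empty list $\mathcal P$. Write $w$ for total weight. For $j=1,2,\dots$:

1. With $\Phi:=u_+-u_-+w(\mathcal P)$, choose $u_j\in(u_-,u_+)$ at which both
$$\begin{aligned}\Phi_-(u)&:=u-u_-+w\{P\in\mathcal P:P(u)<0\},\\ \Phi_+(u)&:=u_+-u+w\{P\in\mathcal P:P(u)>0\}\end{aligned}$$
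are at most $\Phi/2$.
2. Try the step corresponding to $u_j$. Set $u_-=u_j$ if it is short and $u_+=u_j$ if it is long.
3. For $k=1,\dots,j$, let $P_{j,k}$ be the polynomial of degree less than $k$ interpolating $F$ at $u_{j-k+1},\dots,u_j$. Append it to $\mathcal P$ with weight
$$\frac{2^{-j}}{j(j+1)k(k+1)}.$$
4. Delete from $\mathcal P$ every polynomial that violates $P(u_-)>0>P(u_+)$.

---

The functions $\Phi_\pm$ are affine between the zeros of the listed polynomials. Thus $u_j$ can be found from these zeros without evaluating $f$. If only the SDC is wanted, one may also stop whenever (3) holds, which can only shorten the search.

### 2.2 Properties of the two phases

**Lemma 1** *Suppose that $\alpha_{\max}<\infty$ or that $f$ is bounded below on the path. Then Phase 1 ends. Let $\alpha$ be the step it returns, or any point of its final bracket. The number of its trials is at most*
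$$3+2\log\bigl(1+|\log(\alpha/\alpha_{\rm init})|\bigr).$$

*Proof* The downward search ends because $\mu(\alpha)\to1$ as $\alpha\to0$. The upward search ends at $\alpha_{\max}$ at the latest. If $\alpha_{\max}=\infty$, it ends because $\limsup_{\alpha\to\infty}\mu(\alpha)\le0$.

The claim is clear if there are at most two trials. Otherwise, step 2 ends at an index $\pm2^r$, before truncation, with $r\ge1$. Steps 1 and 2 use $r+2$ trials, and step 3 uses at most $r-1$. The point $\alpha$ lies at or beyond the step with index $\pm2^{r-1}$, and that index was not truncated. Hence $2^{r-1}\le|\log(\alpha/\alpha_{\rm init})|$, which bounds $2r+1$ as claimed. □

Let $I_j$ and $\Phi_j$ be the bracket and the value of $\Phi$ after $j$ complete iterations of Phase 2.

**Lemma 2**

*(i) Phase 2 is well defined, its trial points are distinct, and $|I_j|\le\Phi_j<2^{1-j}$. It ends after finitely many trials.*

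*(ii) If $|F-P_{j,k}|\le1$ on $I_j$ for some $k\le j$, then Phase 2 uses at most $j+2+4\log(j+1)$ trials.*

*Proof* (i) The functions $\Phi_\pm$ are lower semicontinuous and satisfy $\Phi_-+\Phi_+\le\Phi$. Step 4 ensures that $\Phi_+(u_-)=\Phi_-(u_+)=\Phi$. Therefore $\{\Phi_+>\Phi/2\}$ and $\{\Phi_->\Phi/2\}$ are disjoint, relatively open subsets of the bracket, each containing one endpoint. By connectedness they do not cover it, so $u_j$ exists. It differs from all earlier trials because it is interior to the bracket.

After a short trial, the new length plus the surviving old weight is at most $\Phi_+(u_j)$. After a long trial, it is at most $\Phi_-(u_j)$. Since $\sum_k1/(k(k+1))\le1$,
$$2^j\Phi_j\le2^{j-1}\Phi_{j-1}+\frac1{j(j+1)}.$$
Together with $\Phi_0=1$, this gives $2^j\Phi_j<2$. The values of $F$ at the ends of $I_j$ differ by more than $2$, so uniform continuity of $F$ forces termination.

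(ii) The bracket $I_j$ and all later ones satisfy $F(u_-)>1$ and $F(u_+)<-1$. Hence $P_{j,k}$ is never deleted. If there are $T>j$ trials in total, then
$$\frac{2^{-j}}{j(j+1)k(k+1)}\le\Phi_{T-1}<2^{2-T}.$$
Take logarithms and use $k\le j$. □

For $E\ge0$, with the convention $\log0=-\infty$, define
$$J(s,E):=\Bigl\lceil\max\Bigl\{s,\ 2+\frac s2+\frac{\log E}{s}\Bigr\}\Bigr\rceil .$$

**Lemma 3** *Let $[F]_s\le E$ and $j\ge J(s,E)$. Let $[0,1]=I_0\supset\dots\supset I_j$ be intervals with $|I_i|\le2^{1-i}$, and let $u_i\in I_{i-1}$ be distinct. Then $|F-P_{j,\lceil s\rceil}|\le1$ on $I_j$.*

*Proof* Write $s=m+\theta$ as above, so that $\lceil s\rceil=m+1\le j$. For $u\in I_j$ different from the nodes, Newton's interpolation formula gives
$$F(u)-P_{j,m+1}(u)=\bigl(F[u_{j-m+1},\dots,u_j,u]-F[u_{j-m},\dots,u_j]\bigr)\prod_{i=j-m+1}^j(u-u_i).$$
Both divided differences are values of $F^{(m)}/m!$ at points of $I_{j-m-1}$. Their difference is therefore at most $E\,2^{\theta(2-j+m)}$ in absolute value. Also $|u-u_i|\le2^{2-i}$. The error is thus at most
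$$E\,2^{-s(j-2)+\theta m+m(m-1)/2}\le E\,2^{-s(j-2)+s^2/2}\le1.\qquad\square$$

## 3 Complexity results

### 3.1 Line search complexity

**Theorem 1** *Suppose that $\alpha_{\max}<\infty$ or that $f$ is bounded below on the path. Then* `HLS` *returns an acceptable step $\alpha_*$. For every $s>1$, the number of trials is at most*
$$J_s+4\log(J_s+1)+2\log\bigl(1+|\log(\alpha_*/\alpha_{\rm init})|\bigr)+5, \tag{9}$$
*where $J_s:=J(s,\alpha_*^{s-1}[\psi]_s/\eta)$ and $[\psi]_s$ is taken over $[\alpha_*/2,\min(2\alpha_*,\alpha_{\max})]$.*

*Proof* Termination follows from Lemmas 1 and 2(i). If the search ends in Phase 1, then Lemma 1 gives (9).

Otherwise $a\le\alpha_*\le b\le2a$, so (8) gives $[F]_s\le\alpha_*^{s-1}[\psi]_s/\eta$. Either Phase 2 ends within $J_s$ trials, or Lemmas 3 and 2(ii) apply with $j=J_s$. Adding the bound of Lemma 1 proves (9). □

To state worst-case bounds, let $\alpha_{\max}<\infty$ and replace $\psi(\alpha)$ by $\psi(\alpha_{\max}\alpha)/\alpha_{\max}$. This rescales the search interval to $[0,1]$ and does not affect the course of `HLS`. For $K\ge4$, consider two classes of real functions on $[0,1]$ with $\psi(0)=0$ and $\psi'(0)=1$:

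- $\mathcal H_s(K)$ consists of those with $[\psi]_s\le K$ and $[\psi]_{\min(s,2)}\le K$.
- $\mathcal A(K)$ consists of those that extend holomorphically to $|\alpha|<2$ with $|\psi|\le K$ there.

The path enters only through $\psi$ and need not be straight. Constants in $O(\cdot)$ depend only on $s,\mu',\mu''$.

**Theorem 2** *Let $\alpha_{\rm init}\le\alpha_{\max}=1$ and $B:=2\log(1+\log(1/\alpha_{\rm init}))$.*

*(i) On $\mathcal H_s(K)$,* `HLS` *uses at most $s^{-1}\log K+B+O(\log\log K)$ trials.*

*(ii) On $\mathcal A(K)$, it uses at most $\sqrt{2\log K}+B+O(\log\log K)$ trials.*

*(iii) In the original scaling, suppose that the path is straight and that (L) and (4) hold. With $K=\max(\gamma\lambda,4)$, the number of trials is at most*
$$\tfrac12\log K+2\log\bigl(1+\log(\lambda/\kappa)\bigr)+O(\log\log K).$$

*Proof* On $\mathcal A(K)$, Cauchy's estimate gives $|\psi^{(k)}|\le k!\,K$ on $[0,1]$. Hence
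$$[\psi]_k\le kK\qquad(k=2,3,\dots). \tag{10}$$
If $\alpha_*\ge\alpha_{\rm init}$, the third term of (9) is at most $B$. Otherwise $\alpha_*<1$ satisfies (2), so $|\mu(\alpha_*)-1|\ge1-\mu''$. In both classes, (6) then gives $\log(1/\alpha_*)=O(\log K)$, and the third term is $O(\log\log K)$.

For (i), we have $J_s\le s^{-1}\log K+O(1)$. For (ii), use $k=\lceil\sqrt{2\log K}\rceil$ in place of $s$; then (10) gives $J_k\le\sqrt{2\log K}+O(1)$. For (iii), the rescaled function satisfies $[\psi]_2\le\alpha_{\max}\gamma\|p\|^2/\nu\le\gamma\lambda$, and $\alpha_{\max}/\alpha_{\rm init}\le\lambda/\kappa$. Now apply (i) with $s=2$. □

### 3.2 Optimal complexity

For a class $\mathcal C$, let $N(\mathcal C)$ be the least $q$ such that some deterministic search returns an acceptable step for every $\psi\in\mathcal C$ after at most $q$ evaluations of $\psi$ in $(0,1]$. The search may know the class, and it may return a point that it has not tried.

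**Theorem 3**

*(i) For every $s>1$,*
$$N(\mathcal H_s(K))=s^{-1}\log K+O(1).$$
*The lower bound also holds for the worst-case expected number of trials of a randomized search that always returns an acceptable step, even if each trial reveals all derivatives of $\psi$ at the trial point.*

*(ii) For the analytic class,*
$$N(\mathcal A(K))=\sqrt{2\log K}+O(1).$$

*Both statements remain true if the SDC (3) replaces (2) in the definition of acceptability.*

*Proof* We may assume that $K$ is large. The upper bounds are proved for (2), which implies (3) for suitable $\mu',\mu''$. The lower bounds use only that $\mu(\alpha)=0$ is never acceptable and that $\mu(\alpha)=1$ is not acceptable for $\alpha<1$. Thus both parts cover both conditions.

*Upper bounds.* Run Phase 1 with $\alpha_{\rm init}=1$. If it returns a step, it uses $O(\log\log K)$ trials, as in the proof of Theorem 2. Otherwise it produces a bracket $[a,2a]$ with $a=2^{-i}$. Applying (6) to the long step $2a$ shows that $i=O(\log K)$. Phase 1 has used at most $3+r$ trials, where
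$$r:=\lceil2\log(1+i)\rceil=O(\log\log K).$$

In case (i), put $E=a^{s-1}K/\eta$ and perform $j=J(s,E)$ ordinary bisection steps for $F$, stopping if a trial is acceptable. By (8) and Lemma 3, $P_{j,\lceil s\rceil}$ approximates $F$ within $1$ on the last bracket. It therefore changes sign there. Any of its zeros in the bracket satisfies $|F|\le1$ and is acceptable. The total number of trials is at most
$$r+\max\Bigl\{s,\ \frac{\log K}s-\frac{s-1}s\,i\Bigr\}+O(1)\le\frac{\log K}s+O(1).$$
Here we used both $r\le i(s-1)/s+O(1)$ and $r=O(\log\log K)$.

In case (ii), put $k_0=\sqrt{2\log K}$. Proceed in the same way with $k=\lceil k_0\rceil-r\ge2$ in place of $s$ and $E=a^{k-1}kK/\eta$. We have
$$\frac k2+\frac{\log K}k=k_0+\frac{(k-k_0)^2}{2k}=k_0+O(1).$$
Hence the total is at most $r+\max\{k,\ k_0-i/2\}+O(1)\le k_0+O(1)$.

*Lower bound in (i).* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For an integer $M\ge1$, put
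$$\psi_l(\alpha):=\alpha\,\chi(M\alpha-l),\qquad l=0,\dots,M-1.$$
On $[0,1]$, the derivatives of order $i$ are bounded by $C_iM^i$. The Hölder constant of $\psi_l^{(m)}$ with exponent $\theta$ is at most
$$(2\|\psi_l^{(m)}\|_\infty)^{1-\theta}\|\psi_l^{(m+1)}\|_\infty^\theta.$$
Thus $\psi_l\in\mathcal H_s(K)$ for $M=\lfloor(K/C)^{1/s}\rfloor$, with $C$ depending only on $s$.

All acceptable steps for $\psi_l$ lie in $W_l=(l/M,(l+1)/M)$, and these intervals are disjoint. At a point outside $W_l$, the value and all derivatives of $\psi_l$ agree with those of one of the two functions $\alpha$ and $0$.

Fix the random choices of the search, and regard its output as one more trial point. Until it first hits $W_l$, the search follows a branch of a binary tree that does not depend on $l$. The first $q+1$ levels of this tree contain fewer than $2^{q+1}$ points. Each point lies in at most one $W_l$. Therefore the search succeeds within $q$ evaluations for fewer than $2^{q+1}$ indices $l$.

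Now choose $l$ uniformly and average over the random choices. The number $T$ of evaluations satisfies $\Pr(T\le q)\le2^{q+1}/M$, so
$$\mathbb E\,T\ge\sum_{q=0}^{\lfloor\log M\rfloor-1}\Bigl(1-\frac{2^{q+1}}M\Bigr)\ge\log M-3 .$$
For some $l$, the expected cost is therefore at least $s^{-1}\log K-O(1)$.

*Lower bound in (ii).* Consider a deterministic search that succeeds on $\mathcal A(K)$ with at most $q$ evaluations. If necessary, extend its rules arbitrarily to all sequences of answers. For $\xi\in(0,1)$, answer its trials by $\mu=1$ to the left of $\xi$ and by $\mu=0$ otherwise. Let $z_1,\dots,z_{q+1}$ be the first $q+1$ points it produces, including its output, padded with the point $1$ if there are fewer. Add $z_{-1}=0$ and $z_0=1$, and put
$$\Omega(z):=\prod_{i=-1}^{q+1}(z-z_i),\qquad d:=q+3.$$

Choose $\xi$ uniformly. For $i\ge1$, the point $z_i$ takes at most $2^{i-1}$ values as $\xi$ varies. Hence $\Pr(|\xi-z_i|\le t)\le2^it$, and integration of this tail bound gives
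$$\mathbb E\log\frac1{|\xi-z_i|}\le i+2.$$
For $z_{-1}$ and $z_0$, the expectation is at most $2$. We can therefore fix $\xi$, different from all $z_i$, such that
$$\log\frac1{|\Omega(\xi)|}\le\frac{(q+1)(q+2)}2+2d. \tag{11}$$

Let $\Gamma$ be the positively oriented boundary of the rectangle $-1\le\operatorname{Re}\zeta\le\xi$, $|\operatorname{Im}\zeta|\le1$. Following Hermite's interpolation formula, define
$$P(z):=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Omega(\zeta)-\Omega(z)}{(\zeta-z)\,\Omega(\zeta)}\,d\zeta .$$
This is a polynomial, and it is real by symmetry of $\Gamma$. At $z=z_i$ the integrand equals $1/(\zeta-z_i)$. Hence $P(z_i)=1$ for $z_i<\xi$ and $P(z_i)=0$ for $z_i>\xi$.

On $\Gamma$ we have $|\zeta-z_i|\ge|\xi-z_i|$ for every $i$, so $|\Omega(\zeta)|\ge|\Omega(\xi)|$. The length of $\Gamma$ is at most $8$. On the disk of radius $2$, which contains $\Gamma$, we have $|\Omega'|\le d\,3^{d-1}$. With (11), this gives
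$$|zP(z)|\le\frac{8\,d\,3^{d-1}}{\pi|\Omega(\xi)|}\le2^{(q+C)^2/2}\qquad(|z|\le2)$$
for an absolute constant $C$.

Suppose that the right side is at most $K$. Since $P(0)=1$, the function $\psi(\alpha)=\alpha P(\alpha)$ then belongs to $\mathcal A(K)$. It has $\mu=P$ and reproduces all the answers given. The output of the search has $\mu\in\{0,1\}$, and $\mu(1)=0$, so this output is not acceptable. This contradiction proves $q>\sqrt{2\log K}-C$. □

For $s=2$, the hard instances are $f=-\psi_l$ on $\mathbb R$, with $x=0$ and $p=1$. They are bounded below and satisfy (L) with $\gamma=K$, and $\alpha_{\max}=1$ corresponds to $\lambda=1$. The coefficient $\frac12$ in Theorem 2(iii) is thus optimal in the setting of [12].

### 3.3 Complexity of descent methods

Consider iterates $x^{\ell+1}=x^\ell(\alpha_\ell)$, where the path $x^\ell(\cdot)$ is defined on $[0,\infty)$ and has tangent $p^\ell$ at $x^\ell$. Write $f_\ell=f(x^\ell)$, $g^\ell=g(x^\ell)$ and $\nu_\ell=-(g^\ell)^Tp^\ell>0$. We assume:

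**(P)** The derivative of $\alpha\mapsto f(x^\ell(\alpha))$ is Lipschitz continuous with constant $\gamma\|p^\ell\|^2$.

For straight paths, (P) follows from (L).

An expensive search can occur only next to a long accepted step, and a long step produces a large decrease. This lets us charge the trials to the decrease of $f$. Related amortizations for one-sided tests appear in [3,11].

**Theorem 4** *Let $\underline f:=\inf f>-\infty$. Assume (P) and the bounded angle condition $\nu_\ell\ge\delta\|g^\ell\|_*\|p^\ell\|$ with $\delta>0$. Choose any $t_{-1}>0$, and compute $\alpha_\ell$ by* `HLS` *with*
$$\alpha_{\max}=\infty,\qquad\alpha_{\rm init}=t_{\ell-1}\nu_\ell/\|p^\ell\|^2,\qquad t_\ell:=\alpha_\ell\|p^\ell\|^2/\nu_\ell .$$
*Put*
$$A:=\frac{\gamma(f_0-\underline f)}{\delta^2\varepsilon^2},\qquad B_0:=1+2\log\bigl(1+|\log(\gamma t_{-1})|\bigr).$$
*Every step satisfies (2). With a constant $C$ depending only on $\mu',\mu''$:*

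*(i) A point with $\|g\|_*\le\varepsilon$ is reached after at most $CA+B_0$ function values.*

*(ii) If the Polyak–Łojasiewicz inequality $\|g^\ell\|_*^2\ge2\omega(f_\ell-\underline f)$ holds at the iterates for some $\omega>0$ (cf. [9]), the number of function values is at most*
$$C\,\frac{\gamma}{\delta^2\omega}\log(2+A)+B_0 .$$

*Proof* Since $\alpha_{\max}=\infty$, each step satisfies (2). Put $\tau_\ell=\gamma t_\ell$. By (P), the function $\psi$ of iteration $\ell$ satisfies $\alpha_\ell[\psi]_2\le\tau_\ell$. From (2), (6) and the angle condition, we obtain for $\ell\ge0$
$$\tau_\ell\ge\underline\tau:=2(1-\mu''),\qquad f_\ell-f_{\ell+1}\ge\frac{\mu'\delta^2}{\gamma}\,\tau_\ell\|g^\ell\|_*^2. \tag{12}$$

Let $h(\tau):=2\log(1+|\log\tau|)$. Apply Theorem 1 with $s=2$, and use $1+|y-z|\le(1+|y|)(1+|z|)$. Iteration $\ell$ then needs at most
$$C'\tau_\ell+h(\tau_\ell)+h(\tau_{\ell-1})$$
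trials, where $C'$ depends only on $\mu',\mu''$. Also $h(\tau)=O(\tau)$ for $\tau\ge\underline\tau$. Including the evaluation of $f_0$, the first $L$ iterations therefore use at most
$$B_0+C''\sum_{\ell<L}\tau_\ell \tag{13}$$
function values.

Now let $L\ge1$ be any integer such that $\|g^\ell\|_*>\varepsilon$ for all $\ell<L$.

(i) Summing (12) gives $\sum_{\ell<L}\tau_\ell\le A/\mu'$. This bounds $L$, because $\tau_\ell\ge\underline\tau$. The claim follows from (13).

(ii) Put $e_\ell=f_\ell-\underline f$ and $c=2\mu'\delta^2\omega/\gamma$. By (12), $e_\ell>0$ and $0\le e_{\ell+1}\le(1-c\tau_\ell)e_\ell$ for $\ell<L$. Hence $c\tau_{L-1}\le1$, and
$$\frac{\mu'\underline\tau\,\delta^2\varepsilon^2}{\gamma}\le e_{L-1}\le e_0\exp\Bigl(-c\sum_{\ell<L-1}\tau_\ell\Bigr).$$
It follows that $c\sum_{\ell<L}\tau_\ell\le1+\ln\bigl(A/(\mu'\underline\tau)\bigr)$. Insert this into (13). □

The estimates in [12, Theorem 4] contain the factor (5) and require (4). Neither is present in Theorem 4. The order $\gamma(f_0-\underline f)\varepsilon^{-2}$ in (i) cannot be improved in a dimension-free bound [4].

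## 4 Comparison with `CLS`

The gain comes from the algorithm, since no sharper analysis of `CLS` could give it.

**Proposition 1** *Fix $Q>1$ and $\beta\in(0,1/4)$. For $c\ge1$, let*
$$\alpha_{\max}=1,\qquad\alpha_{\rm init}=a:=\frac1{2Q},\qquad\psi(\alpha)=\alpha-c\,\alpha^2(\alpha-a).$$
*With $K=12c$, this function lies in $\mathcal A(K)$ and in every $\mathcal H_s(K)$.* `CLS` *needs at least $\log K-C_Q$ trials, where $C_Q$ depends only on $Q$. The number of trials of* `HLS` *is bounded independently of $K$.*

*Proof* We have $|\psi|\le2+10c$ for $|\alpha|\le2$, and $|\psi''|,|\psi'''|\le6c$ on $[0,1]$. This proves membership in the classes.

The quotient is $\mu(\alpha)=1-c\alpha(\alpha-a)$. Since $\mu(a)=1$, `CLS` rejects $a$, takes it as its lower bound, and extrapolates to $Qa$. As long as its later trials are long, geometric bisection produces the points $aQ^{2^{-j}}$, $j=0,1,\dots$. At these points,
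$$\mu(aQ^{2^{-j}})\le1-c\,a^2\,2^{-j}\ln Q.$$
The right side is nonpositive whenever $2^j\le c\,a^2\ln Q$, so all these trials are rejected.

For `HLS`, we have $[\psi]_4=0$ and hence $J_4=4$. Its output satisfies $a<\alpha_*\le1$, because $\mu\ge1$ on $(0,a]$. Thus (9) is bounded in terms of $Q$ alone. □

We have counted function values only. The arithmetic work and numerical stability of `HLS` have not been tested. We also leave open whether a search that does not know $K$ can avoid the additive term $O(\log\log K)$ in Theorem 2, and whether randomization helps on $\mathcal A(K)$.
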